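\documentclass[11pt]{article}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{fullpage}
\usepackage{times}

\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cX}{{\cal X}}
\newcommand{\cY}{{\cal Y}}
\newcommand{\cZ}{{\cal Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\bf E}}
\newcommand{\one}{{\bf 1}}
\renewcommand{\Pr}{{\bf Pr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\qed}{\hfill\rule{1ex}{1.5ex}}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed\medskip}

\title{The best that a uniform generalization bound can say \\ about benign overfitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study generalization bounds that hold for all models at once, that may depend on the model in any way, and that use the training data through averages and maxima. The usual norm, margin and PAC-Bayes bounds for deep networks are of this kind. We prove that no distribution-free bound of this kind can certify benign overfitting, for any model class, learning algorithm or input distribution. In classification without ties, and in regression with Gaussian noise, a training error that is below the Bayes risk by a constant forces the bound above the Bayes risk by a constant. For benign interpolation we find the exact obstruction. The least certifiable classification error is an explicit functional of the noise: it is $16.8\%$ at noise rate $10\%$, and asymptotic to $\eta\log(1/\eta)$ at small noise rates $\eta$. For the quadratic loss, the least certifiable multiple of the noise variance is $4/e$. The obstruction disappears, up to a constant factor in the precision, exactly when the averages are precise enough to reconstruct the training set.
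\end{abstract}

\section{Introduction}

A predictor can fit noisy labels exactly and still be nearly as accurate as the Bayes rule. This has been observed for kernel machines and deep networks, and proved for local smoothers, linear regression and some neural networks \citep{BMM18,BRT19,BLLT20,FCB22}. The proofs rely on assumptions about the source of the data. The traditional generalization bound asks for much less. It inspects the trained model and a few statistics of the training set, and returns a number that exceeds the risk with high probability, whatever the distribution and however the model was found. Bounds of this type for networks are based on norms and margins \citep{B98,BFT17,GRS18} or on PAC-Bayes inequalities \citep{M99,DR17}. Could some bound of this type, with the right notion of complexity and the right constants, show that an interpolating network is nearly optimal?

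\citet{BMM18} and \citet{Belkin21} argued that this is implausible. When the training error is zero, the complexity term would have to match the noise level, with no room to lose a constant factor. Belkin also observed that something has to be excluded before this can be a theorem, since a sufficiently elaborate function of the data could carry out cross-validation. The need for an exact constant is not in itself an obstacle. \citet{ZSS20} and \citet{KZSS21} found norm-based bounds that have it, for linear regression with Gaussian inputs.

Several rigorous negative results concern a particular model and a particular family of distributions. \citet{NK19} gave examples in which two-sided uniform convergence fails for every class that contains the algorithm's likely outputs. \citet{NDR20} and \citet{ZSS20} did the same for linear interpolation, and \citet{YBM21} computed the gap left by uniform convergence in a random feature model. Other results are general, but do not say where a bound fails. \citet{GNSW24a,GNSW24b} showed that, in over-parameterized settings, a bound cannot be tight for all algorithms and distributions at once. This leaves room for a bound that is tight on the problem at hand. \citet{MLB25} showed that the best risk in a rich class cannot be bounded from {\em below} using data, which says nothing about upper bounds when the noise level is known.

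The closest earlier result is that of \citet{BL21}, who raised the question of data-dependent bounds for interpolating networks and studied it for the least-norm linear interpolant. They constructed distributions on which this algorithm overfits benignly, and showed that a valid bound computed from its output must be loose on them for most sample sizes, provided that the bound satisfies a weak monotonicity condition. Their bounds see nothing of the data, not even the training error, and their proof uses the way that least squares averages the labels of a repeated input.

In this paper, we answer the question for all models and all learning algorithms. We allow the bound to depend arbitrarily on the model, to check any property of the individual training examples, and to consult a very large number of averages over them, with precision close to $n^{-1/2}$. We call such bounds {\em coarse}. The bound may be designed with full knowledge of the distribution $P$ that generates the data, and it has to be valid only near $P$. We show that it can approach the Bayes risk only if the model does not overfit. This holds at every large sample size, with no monotonicity condition. For interpolation, we determine the best possible bound for every classification problem with non-atomic inputs, and the best possible constant for regression.

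Our assumptions are stronger than those of \citet{BL21} in one respect. The bound must hold for all models simultaneously, as the bounds for networks cited above do, and not only for the output of one algorithm. We show that neither this requirement nor coarseness can be dropped from a theorem that covers all algorithms. In particular, our lower bounds do not apply to cross-validation or to stability arguments.

The idea is easiest to see when the label is $f(x)\pm\sigma$ with a random sign. Draw $n$ examples from $P$, let $Q$ be uniform on them, and draw a sample $S'$ of size $n$ from $Q$. As in the bootstrap \citep{E83}, about $n/e$ of the examples are missed. Reverse the sign of the noise on those. The resulting $n$ examples are again an independent sample from $P$, so a model that interpolates them is a typical product of training on $P$. But this model also interpolates $S'$, and its risk under $Q$ is about $(2\sigma)^2/e\approx1.47\sigma^2$. A bound that is valid for $Q$ has to report at least this much, and a coarse bound cannot tell the two samples apart. The general proof gives the points of $Q$ unequal weights, and the best weights are matched by upper bounds. The comparison with a finitely supported distribution, and the use of Poissonization, come from \citet{BL21}. Turning a sample into an equally likely one is a device of \citet{NK19}. Placing errors on missed points is the coupon collector argument of \citet{HLW94} and \citet{AO07}, who applied it to specially constructed classes.

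\section{Preliminaries and main results}

Examples $z=(x,y)$ lie in $\cZ=\cX\times\cY$, models lie in a set $\cH$, and the loss is $\ell:\cH\times\cZ\to[0,1]$. All spaces are standard Borel, all functions are measurable, and logarithms are natural. A model may carry any information besides its predictions, such as its weights. A {\em sample} is a sequence $S\in\cZ^n$. We write $P\psi$ for the mean of $\psi$ under a distribution $P$, and $S\psi$ for its average over $S$. The risk and training error of $h$ are
\[
R_P(h)=P\ell(h,\cdot),\qquad R_S(h)=S\ell(h,\cdot),
\]
and $R_P^*$ is the least risk of any measurable predictor. A {\em learning algorithm} is any map from samples to models, possibly randomized.

We use two losses. In {\em classification}, $\cY$ is finite, $h$ predicts $y$ at $x$ with probability $h(y|x)$, and $\ell(h,x,y)=1-h(y|x)$. Here $f$ denotes a Bayes classifier, $\eta(x)=P(Y\ne f(x)\mid X=x)$, and an example is {\em noisy} if $y\neq f(x)$. Let $\omega(x)$ be the difference between the two largest conditional label probabilities at $x$. In {\em regression}, $\cY=\R$, $f(x)=\E[Y|X=x]$, $\xi=Y-f(X)$, and
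\[
\ell(h,x,y)=d(h(x),y)^2,\qquad d(u,v)=\min\{|u-v|,1\}.
\]
Note that $d$ is a metric. Truncation only strengthens our lower bounds, because a bound on the quadratic risk is also a bound on the truncated risk.

A {\em bound} is a function $\eps:\cH\times\cZ^n\to[0,\infty]$. It is {\em $\delta$-valid} for $Q$ if, with probability at least $1-\delta$ over $S\sim Q^n$,
\[
R_Q(h)\le\eps(h,S)\quad\text{for all }h\in\cH.
\]
A {\em resample} of $S$ is a sample of the same size, each of whose entries occurs in $S$. Throughout, $m\ge2$, $0<\tau\le1$ and $\gamma\geq0$.

\begin{definition}
A bound is {\em $(m,\tau,\gamma)$-coarse} if, for every $h$ and $S$, there are functions $\psi_1,\ldots,\psi_m:\cZ\to[0,1]$, which may depend on $h$ and $S$, such that every resample $S'$ of $S$ with $\max_j|S'\psi_j-S\psi_j|\le\tau$ satisfies $\eps(h,S')\le\eps(h,S)+\gamma$.
\end{definition}

A function of $h$ alone is coarse with $\gamma=0$, and remains so if it is set to $\infty$ whenever $R_S(h)>0$. A bound of the form
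\[
\inf_{r>0}\Big\{\text{fraction of $S$ on which $h$ has margin below $r$}\;+\;F\big(h,r,\max_i\|x_i\|\big)\Big\},
\]
with $F$ nondecreasing in its last argument, is coarse with $\gamma=2\tau$. The same is true if $\|x_i\|$ is replaced by the norm of a hidden layer or a Jacobian at $x_i$. A PAC-Bayes bound with a fixed prior depends only on the posterior $h$ and on one average. More generally, suppose that a procedure with full access to $h$ computes $\eps(h,S)$ to within $\gamma/2$ from $m$ adaptive statistical queries to $S$ with tolerance $\tau$ \citep{K98}. Then $\eps$ is $(m,\tau,\gamma)$-coarse: take the queries made when the answers for $S$ are exact. Our lower bounds need only that $n\tau^2/\log m$ is large. For instance, we may have $\tau=n^{-0.4}$ and $m=\exp(n^{0.1})$.

An {\em $(m,\tau)$-neighborhood} of $P$ is a set of the form
\[
\{Q:\;Q(G)=1\text{ and }|Q\chi_j-P\chi_j|\le\tau\text{ for }j=1,\ldots,m\},
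\]
where $P(G)=1$ and $\chi_1,\ldots,\chi_m:\cZ\to[0,1]$. A bound is {\em $(m,\tau,\gamma,\delta)$-admissible at $P$} if it is $(m,\tau,\gamma)$-coarse, and $\delta$-valid for every $Q$ in some $(m,\tau)$-neighborhood of $P$. Coarse distribution-free bounds are admissible at every $P$.

In the next three theorems, $\cH$ and the learning algorithm are arbitrary, $S\sim P^n$, $h$ is the algorithm's output on $S$, and $\eps$ is any bound that is $(m,\tau,\gamma,\delta)$-admissible at $P$. The first says that benign overfitting cannot be certified.

\begin{theorem}
\label{t:main}
Suppose that $P$ is either
\begin{enumerate}
\item[(a)] a classification problem with $\omega(X)>0$ almost surely, or
\item[(b)] a regression problem in which $\xi\sim\cN(0,\sigma^2)$, $\sigma>0$, is independent of $X$.
\end{enumerate}
For all $a,\zeta\in(0,1)$ there are $b,C>0$ such that, if $n\tau^2\ge C\log m$, then
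\[
\Pr\big[R_S(h)\le R_P^*-a\;\text{ and }\;\eps(h,S)\le R_P^*+b-\gamma\big]\le2\delta+\zeta.
\]
Apart from $a$ and $\zeta$, the constants depend only on $|\cY|$ and the law of $\omega(X)$ in case (a), and only on $\sigma$ in case (b).
\end{theorem}

Thus the input dimension, the input distribution and the model class may all change with $n$.

To give the exact answer for classification, let $\lambda_0=(1+\sqrt5)/2$. For $0<\eta<1$, let $\lambda(\eta)$ be the larger of $\lambda_0$ and the solution of $\lambda e^\lambda=(1-\eta)/\eta$. Put
\[
\eta_0=\frac1{1+\lambda_0e^{\lambda_0}}\approx0.109,\qquad c_0=\frac{e^{-\lambda_0}}{\lambda_0^2}\approx0.0757,\qquad
\varphi(\eta)=\begin{cases}\eta\,\lambda(\eta)&\text{if }\eta\le\eta_0,\\ \eta+c_0(1-\eta)&\text{if }\eta>\eta_0,\end{cases}
\]
with $\varphi(0)=0$, and let $c(\eta)=\varphi(\eta)/\eta-1$. Finally, let
\[
\Delta_P(h)=\E\big[h(Y|X)\,\one\{Y\ne f(X),\ \eta(X)>\eta_0\}\big].
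\]
This is at most the probability that $h$ disagrees with $f$ at a test input, and it is zero for every $h$ if the noise rate never exceeds $\eta_0$. Each noisy example that is fitted adds $c(\eta(x_i))/n$ to every admissible bound.

\begin{theorem}
\label{t:class}
For every $\zeta\in(0,1)$ there is a $C$ such that, for every classification problem, if $n\tau^2\ge C\log m$, then with probability at least $1-\delta-\zeta$,
\[
\eps(h,S)\ge R_P^*+\frac1n\sum_{i:\,y_i\ne f(x_i)}c(\eta(x_i))\,h(y_i|x_i)-\Delta_P(h)-\gamma-\zeta,
\]
and, if $R_S(h)=0$,
\[
\eps(h,S)\ge\E\,\varphi(\eta(X))-\Delta_P(h)-\gamma-\zeta.
\]
\end{theorem}

For example, $\varphi(0.01)\approx0.034$, $\varphi(0.1)\approx0.168$ and $\varphi(0.4)\approx0.445$, and $\varphi(\eta)\sim\eta\log(1/\eta)$ as $\eta\to0$. With two classes and noise rate $0.46$, a benign interpolant cannot be certified to beat a coin flip.

For regression, assume that $\E\xi^4<\infty$. Let $v(P)=\E\xi^2$ if the law of $Y$ given $X$ is almost surely supported on an interval of length one, and let $v(P)=(\E\xi^2-\E\xi^4)_+$ otherwise. The fourth moment accounts for truncation.

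\begin{theorem}
\label{t:reg}
For every $\zeta\in(0,1)$ there is a $C$ such that, for every regression problem, if $n\tau^2\ge C\log m$, then with probability at least $1-\delta-\zeta$,
\[
\eps(h,S)\ge\left(\sqrt{\frac4e\,v(P)}-\sqrt{2R_S(h)}\right)_+^2-\gamma-\zeta.
\]
\end{theorem}

The extremal algorithm is the {\em memorizer} $A_f$, which predicts the training label at each training input, and $f(x)$ elsewhere. If $X$ has no atoms, then it almost surely interpolates and has the same risk as $f$. It uses knowledge of $f$, and serves only to show that the lower bounds cannot be improved. In the next two theorems we are free to choose the class $\cH$ containing its outputs.

\begin{theorem}
\label{t:upper}
Suppose that $X$ has no atoms under $P$, and let $0<\delta<1$. In each of the following cases there is a bound that is $\delta$-valid for every distribution and $(m,\tau,\tau)$-coarse for all $m$ and $\tau$, such that, for $S\sim P^n$,
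\begin{enumerate}
\item[(a)] in classification, $\E\big|\eps(A_f(S),S)-\E\,\varphi(\eta(X))\big|=O(1/\sqrt{n\delta})$;
\item[(b)] in regression with $|\xi|=\sigma\in(0,1/2]$ almost surely, $\eps(A_f(S),S)=4\sigma^2/e+O(1/\sqrt{n\delta})$ almost surely.
\end{enumerate}
\end{theorem}

The condition $n\tau^2\ge C\log m$ is also sharp, up to the constant.

\begin{theorem}
\label{t:fine}
For every $\zeta\in(0,1)$ there are $c_1,n_0>0$ such that the following holds. Suppose that $n\ge n_0$, $n^2\le m\le e^n$ and $n\tau^2\le c_1\log m$. For every classification problem in which $X$ has no atoms, and every $0<\delta<1$, there is an $(m,\tau,\zeta)$-coarse bound that is $\delta$-valid for every distribution and has
\[
\E\big|\eps(A_f(S),S)-R_P^*\big|\le\zeta+O(1/\sqrt{n\delta}).
\]
\end{theorem}

The constants in the $O(\cdot)$ terms are absolute.

\section{Proofs of Theorems~\protect\ref{t:main}, \protect\ref{t:class} and~\protect\ref{t:reg}}

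Each proof builds a random distribution $Q$ from a fixed part $\alpha$ and a number of {\em sites}. A site $(x,y,y',\lambda)$ gives mass about $\lambda/n$ to $(x,y)$. If a sample from $Q$ visits the site, the learning algorithm is shown $(x,y)$. If not, it is shown the decoy $(x,y')$. The following conditions let both $Q$ and the examples shown to the algorithm pass for $P$. We write $\delta_z$ for the point mass at $z$.

\begin{definition}
A {\em plan} for $P$ with rates at most $L$ consists of a measure $\alpha$ on $\cZ$ and a measure $\mu$ on $\cX\times\cY\times\cY\times(0,L]$ such that
\[
T:=\alpha+\int\big[(1-e^{-\lambda})\delta_{(x,y)}+e^{-\lambda}\delta_{(x,y')}\big]\,d\mu\le P,\qquad
W:=\alpha+\int\lambda\,\delta_{(x,y)}\,d\mu\le P.
\]
\end{definition}

Given a plan, let $\rho=d(P-W)/dP\in[0,1]$. Let $K$ be a kernel from $\cZ$ to $\cY$ such that, for all $G\ge0$,
\[
\iint G(z,y)\,K(z,dy)\,P(dz)=\int\lambda e^{-\lambda}\,G\big((x,y'),y\big)\,d\mu.
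\]
Because $T\le P$, such a kernel exists, with $K(z,\cY)\le L$. The {\em value} of the plan is
\[
V(h,S)=\int\ell(h,z)\,\alpha(dz)+\frac1n\sum_{i=1}^n\left[\int\ell(h,x_i,y)\,K(z_i,dy)+\rho(z_i)\,\ell(h,z_i)\right].
\]
Every admissible bound must pay this value. We use the standard splitting, marking and superposition properties of Poisson processes \citep{K93}.

\begin{lemma}
\label{l:plan}
For all $\zeta\in(0,1)$ and $L\ge1$ there is a $C$ such that the following holds whenever $n\tau^2\ge C\log m$. For every loss with values in $[0,1]$, every $P$, every plan for $P$ with rates at most $L$, every learning algorithm, and every bound that is $(m,\tau,\gamma,\delta)$-admissible at $P$,
\[
\Pr\big[\eps(h,S)\ge V(h,S)-\gamma-\zeta\big]\ge1-\delta-\zeta.
\]
\end{lemma}

\begin{proof}
Set $M=20L/\zeta$, $\beta=1-3/M$ and $\kappa=\tau/M^2$. We construct $Q$, a sample $S'\sim Q^n$ and a sample $S\sim P^n$ on one probability space.

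{\em The distribution $Q$.} Let $F=(1+\kappa)P-\beta W$, so that $\beta(P-W)\le F\le2P$. Let $\mu'$ be the sum of $\beta\mu$ and the image of $F/M$ under $(x,y)\mapsto(x,y,y,M)$. Draw the sites from a Poisson process with intensity $n\mu'$, and put
\[
\tilde Q=n\beta\alpha+\sum_{\text{sites}}\lambda\,\delta_{(x,y)},\qquad\Lambda=\tilde Q(\cZ),\qquad Q=\tilde Q/\Lambda.
\]
(If $\Lambda=0$, let $Q=P$.) Then $\E\tilde Q=n(\beta W+F)=(1+\kappa)nP$.

{\em The sample $S'$.} Given the sites, make an infinite sequence of independent draws from $Q$. Each is made by first choosing a source, which is a site or $\alpha$, in proportion to its mass in $\tilde Q$. Let $S'$ be the first $n$ draws. Also let $N\sim\Poi(\Lambda)$, independently of the draws given the sites. Among the first $N$ draws, the numbers of visits to the sites are independent $\Poi(\lambda)$ variables, and the draws from $\alpha$ form an independent Poisson process with intensity $n\beta\alpha$.

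{\em The sample $S$.} We form {\em records} $(z,w,\lambda,y^\circ)$. A site $(x,y,y',\lambda)$ that has $w$ visits among the first $N$ draws gives the record with $y^\circ=y$ and
\[
z=\begin{cases}(x,y)&\text{if }w\ge1,\\(x,y')&\text{if }w=0.\end{cases}
\]
Each draw $z=(x,y)$ from $\alpha$ among the first $N$ gives the record $(z,1,0,y)$. The records form a Poisson process, and their first components have intensity
\[
n(\beta T+F/M)\le(1-1/M)nP\le(1-\kappa)nP.
\]
Add an independent Poisson process of records $(z,0,0,y)$ that raises this intensity to exactly $(1-\kappa)nP$. There are now $J\sim\Poi((1-\kappa)n)$ records. Listed in random order, they are i.i.d.\ given $J$, with a law that does not depend on $J$. Extend the list with fresh records from that law, to get an i.i.d.\ sequence $(z_i,w_i,\lambda_i,y_i^\circ)$, $i\ge1$. Let $S=(z_1,\ldots,z_n)$, so that $S\sim P^n$. Let $h$ be the algorithm's output on $S$, computed with independent randomness.

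Given $(S,h)$, the first $n$ records are independent, and the law of the $i$th is its law given $z_i$. Almost surely, this law has three properties.
\begin{enumerate}
\item The mean of $w_i$ is $\bar w=(1+\kappa)/(1-\kappa)\le1+3\kappa$. Indeed, $\sum_{i\le J}w_i\delta_{z_i}$ counts the first $N$ draws, and so has mean $(1+\kappa)nP$, while $\sum_{i\le J}\delta_{z_i}$ has mean $(1-\kappa)nP$.
\item The variable $w_i$ is stochastically at most $1+\Poi(M)$. Its law is a mixture of the constants $0$ and $1$ and of $\Poi(\lambda)$ laws, with $\lambda\le M$, conditioned to be positive.
\item The mean of $\lambda_i\ell(h,x_i,y_i^\circ)$ is at least $\beta$ times the $i$th bracket in $V(h,S)$. Indeed, unvisited sites from $\beta\mu$ contribute $n\beta P(dz)K(z,dy^\circ)$ to the mean of $\sum_{i\le J}\lambda_i\delta_{(z_i,y_i^\circ)}$. Sites from $F/M$ contribute $nF(dz)\delta_y(dy^\circ)$, and $F\ge\beta\rho P$.
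\end{enumerate}

Let $E$ be the event that $\Lambda$ and $N$ lie in $[n,(1+2\kappa)n]$ and $J$ lies in $[(1-2\kappa)n,n]$. Each of these variables has its mean at the center of its interval, and has variance $O(Mn)$. By Chebyshev's inequality, $E$ fails with probability $O(M^5/(n\tau^2))$. We now establish three statements, each of which holds on $E$ outside an event of small probability.

{\em First, $Q$ lies in the neighborhood on which $\eps$ is valid.} Since $\E\tilde Q$ is a multiple of $P$, we have $Q(G)=1$ almost surely. Up to a constant, $\tilde Q\chi_j$ is a sum over a Poisson process, with terms in $[0,M]$ and mean at most $2n$. Hence $\log\E\exp(u(\tilde Q\chi_j-\E\tilde Q\chi_j))\le2nMu^2$ for $|u|\le1/M$. Taking $u=\pm\tau/(8M)$ shows that all these sums are within $\tau n/2$ of their means, except with probability $2me^{-n\tau^2/(32M)}$. On $E$, this gives $|Q\chi_j-P\chi_j|\le\tau/2+\kappa\le\tau$.

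{\em Second, $\eps(h,S')\le\eps(h,S)+\gamma$.} On $E$, the multiset $S'$ is obtained from $\sum_{i\le J}w_i\delta_{z_i}$ by deleting at most $2\kappa n$ entries, and $J\le n$. So $S'$ is a resample of $S$. Markov's inequality, applied given $J$, shows that on $E$ we have $\sum_{J<i\le n}w_i\le\tau n/4$, except with probability $16/M^2$. Now condition on $(S,h)$, and let $\psi_1,\ldots,\psi_m$ be the functions provided by coarseness. By properties 1 and 2 and Bernstein's inequality for sub-exponential variables \citep[Section~2.8]{V18},
\[
\max_j\Big|\sum_{i=1}^n(w_i-\bar w)\psi_j(z_i)\Big|\le\tau n/2
\]
except with probability $2me^{-c_Mn\tau^2}$, where $c_M>0$ depends only on $M$. Together, these give $|S'\psi_j-S\psi_j|\le2\kappa+\tau/4+\tau/2+3\kappa\le\tau$ for all $j$, so coarseness applies.

{\em Third, $R_Q(h)\ge V(h,S)-\zeta$.} By construction,
\[
\Lambda R_Q(h)=n\beta\int\ell(h,z)\,\alpha(dz)+\sum_{i\le J}\lambda_i\,\ell(h,x_i,y_i^\circ).
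\]
On $E$, extending the sum to $i\le n$ adds at most $2\kappa nM\le2n/M$. Given $(S,h)$, the $n$ terms are independent and lie in $[0,M]$, so their sum is within $n/M$ of its mean except with probability $M^4/n$. Property 3 then gives $(1+2\kappa)R_Q(h)\ge\beta V(h,S)-3/M$. Since $R_Q(h)\le1$ and $V(h,S)\le L+2$, we get $R_Q(h)\ge V(h,S)-14L/M$, as required.

The exceptional events have total probability at most
\[
16/M^2+O\big(M^5/(n\tau^2)\big)+2me^{-n\tau^2/(32M)}+2me^{-c_Mn\tau^2},
\]
which is at most $\zeta$ if $C$ is large enough. Finally, $S'\sim Q^n$ given $Q$, and validity covers all models. So the probability that $Q$ is in the neighborhood and $R_Q(h)>\eps(h,S')$ is at most $\delta$. Outside all of these events,
\[
\eps(h,S)+\gamma\ge\eps(h,S')\ge R_Q(h)\ge V(h,S)-\zeta.
\]
\end{proof}

It remains to choose plans. In classification, the decoys are the noisy examples. A noisy example that is left in $\alpha$ accounts for risk $1/n$. As a decoy at a site of rate $\lambda>1$, it accounts for $\lambda/n$. The supply of unvisited sites limits how large $\lambda$ can be.

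\medskip\noindent{\bf Proof of Theorem~\ref{t:class}:}
Write $\eta=\eta(x)$, $\lambda=\lambda(\eta(x))$ and
\[
\theta(x)=\frac{(1-\eta)e^{-\lambda}}{\eta\lambda}.
\]
Then $\theta\le1$, with equality when $\eta\le\eta_0$. Using $\lambda_0^2=\lambda_0+1$, we have $c(\eta)=\theta(\lambda-1)$ on both sides of $\eta_0$. Fix $\zeta'=\zeta/4$, and choose $\eta_*\in(0,\eta_0)$ such that $\varphi\le\zeta'^2$ on $[0,\eta_*]$.

Let $\alpha$ have density $(1-\theta(x))\one\{y\ne f(x)\}$ with respect to $P$. Let $\mu$ be the image of
\[
\theta(x)\,e^{\lambda}\,\one\{y'\ne f(x),\ \eta\ge\eta_*\}\,P(dx,dy')
\]
under $(x,y')\mapsto(x,f(x),y',\lambda)$. Where $\eta\ge\eta_*$, the density of $\mu$ with respect to the law of $X$ is $\eta\theta e^\lambda=(1-\eta)/\lambda$. There, $T\le W=P$ on examples that are not noisy, while $T=P$ and $W=(1-\theta)P$ on noisy ones. Where $\eta<\eta_*$, both $T$ and $W$ vanish. So this is a plan, with rates at most $\lambda(\eta_*)$.

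At a noisy example with $\eta\ge\eta_*$, we have $\rho=\theta$ and $K(z,\cdot)=\theta\lambda\,\delta_{f(x)}$. Since $\ell(h,x,f(x))\ge h(y|x)$, the corresponding bracket in $V$ is at least
\[
\theta\lambda\,h(y|x)+\theta\,(1-h(y|x))=\theta+c(\eta)\,h(y|x).
\]
Also, $\int\ell(h,z)\,\alpha(dz)\ge\alpha(\cZ)-\Delta_P(h)$. Thus
\[
V(h,S)\ge\alpha(\cZ)-\Delta_P(h)+\frac1n\sum_{i\text{ noisy},\ \eta(x_i)\ge\eta_*}\big[\theta(x_i)+c(\eta(x_i))\,h(y_i|x_i)\big].
\]
Dropping the restriction $\eta(x_i)\ge\eta_*$ increases the right side by an amount whose mean is at most $\E[\varphi(\eta(X))\one\{\eta(X)<\eta_*\}]\le\zeta'^2$. The increase is therefore at most $\zeta'$ with probability $1-\zeta'$.

The averages $\frac1n\sum_{i\text{ noisy}}\theta(x_i)$ and $\frac1n\sum_{i\text{ noisy}}c(\eta(x_i))$ have means $R_P^*-\alpha(\cZ)$ and $\E\varphi(\eta(X))-R_P^*$. Their variances are $O(1/n)$, because $c(\eta)\le\lambda(\eta)\le2+\log(1/\eta)$. Chebyshev's inequality and Lemma~\ref{l:plan}, each used with $\zeta'$, give both claims.
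\qed\medskip

For regression, we first treat noise that takes two values. The calculation is in Appendix~\ref{a:two}.

\begin{lemma}
\label{l:two}
Let $0<\eta\le1/2$ and $y_0\neq y_1$. The distribution $(1-\eta)\delta_{(x,y_0)}+\eta\delta_{(x,y_1)}$ has an explicit plan with $\alpha=0$ and rates at most $2$, in which $\{y,y'\}=\{y_0,y_1\}$ at every site, and
\[
\int\lambda e^{-\lambda}\,d\mu\ge\frac4e\,\eta(1-\eta).
\]
\end{lemma}

\noindent{\bf Proof of Theorem~\ref{t:reg}:}
We use the decomposition familiar from the Skorokhod embedding. If $\nu\ne\delta_0$ is a law with mean zero, and $\nu_{u,u'}$ is the law on $\{u,u'\}$ with mean zero, then
\[
\nu=\nu\{0\}\,\delta_0+\iint_{u<0<u'}\nu_{u,u'}\,\frac{u'-u}{\int t_+\,\nu(dt)}\,\nu(du)\,\nu(du').
\]
Apply this to the law of $\xi$ given $X$. It writes $P$ as a mixture of noiseless point masses and of distributions like those in Lemma~\ref{l:two}, each with mean label $f(x)$. Give the former the zero plan and the latter the plan of the lemma. The conditions on a plan are linear, so the mixture of these plans is a plan for $P$.

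A component with $|y_1-y_0|=s$ has $\E\xi^2=\eta(1-\eta)s^2$ and $\E\xi^4\ge\eta(1-\eta)s^4/4$. Moreover, $\min\{s^2,1\}\ge s^2-s^4/4$, and $\min\{s^2,1\}=s^2$ when $s\leq 1$. Integrating over the components gives
\[
\int\lambda e^{-\lambda}\,d(y,y')^2\,d\mu\ge\frac4e\,v(P).
\]
The left side is the mean of $U=\frac1n\sum_i\int d(y_i,y)^2K(z_i,dy)$, an average of independent terms in $[0,2]$. By the triangle inequality for $d$, Minkowski's inequality and $K(z,\cY)\le2$,
\[
\sqrt U\le\sqrt{V(h,S)}+\sqrt{2R_S(h)}.
\]
For $r\geq0$, the map $u\mapsto(\sqrt u-r)_+^2$ is nondecreasing and $1$-Lipschitz. The theorem now follows from Chebyshev's inequality for $U$ and from Lemma~\ref{l:plan}, each used with $\zeta/2$.
\qed\medskip

We can now handle an arbitrarily small amount of overfitting. With Gaussian noise, the plan uses examples with very little noise as heavy sites.

\medskip\noindent{\bf Proof of Theorem~\ref{t:main}:}
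If $C$ is large, then $R_S(f)\ge R_P(f)-a/2$ with probability at least $1-\zeta/2$. Assume this, and assume that $R_S(h)\le R_P^*-a$. Then $R_S(f)-R_S(h)\ge a/2$.

(a) The last inequality implies $\frac1n\sum_{i\text{ noisy}}h(y_i|x_i)\ge a/2$. Since $\eta\le1-1/|\cY|$, we have $c(\eta)\ge c_0/|\cY|$. So the second term in Theorem~\ref{t:class} is at least $b'=c_0a/(2|\cY|)$. Choose $s\in(0,1]$ with $\Pr[\omega(X)<s]\le b'/4$, and put $b=sb'/4$.

Suppose that $\eps(h,S)\le R_P^*+b-\gamma$. The bound is valid for $P$ itself, so outside an event of probability $\delta$,
\[
\E\big[\omega(X)\,(1-h(f(X)|X))\big]\le R_P(h)-R_P^*\le b,
\]
where the mean is over a test input. Hence $\Delta_P(h)\le b'/4+b/s=b'/2$. Now use Theorem~\ref{t:class} with $\min\{\zeta/2,b'/8\}$ in place of $\zeta$. Outside an event of probability $\delta+\zeta/2$, it gives $\eps(h,S)\ge R_P^*+3b'/8-\gamma$, a contradiction.

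(b) Let $r(u)=\E\,d(u,\xi)^2-\E\,d(0,\xi)^2$, and let $\pi$ be the density of $\xi$. The function $r$ is even, and
\[
r'(u)=2\int_0^1t\,[\pi(u-t)-\pi(u+t)]\,dt.
\]
Thus $r'>0$ on $(0,\infty)$ and $r''(0)>0$, so $r(u)\ge c_\sigma d(u,0)^2$ for some $c_\sigma>0$. In particular, $R_P(f)=R_P^*$. Set
\[
\lambda=\frac{128}{a^2},\qquad s=\sqrt{\frac{e^{-\lambda}}{3\lambda}},\qquad t=\min\left\{\frac{\Pr[|\xi|\le s]}2,\frac{c_\sigma}4\right\},\qquad\theta=\frac{te^{-\lambda}}\lambda=3ts^2.
\]
Let $\xi_s$ be independent of $(X,\xi)$, with the law of $\xi$ given $|\xi|\le s$, and let $P_s$ be the law of $(X,f(X)+\xi_s)$. Let $\mu$ be $t/\lambda$ times the law of $(X,f(X)+\xi_s,f(X)+\xi,\lambda)$, and let $\alpha=(1-\theta)P-tP_s$. Since $\theta\le1/2$ and $tP_s\le P/2$, we have $\alpha\ge0$. Also, $W=(1-\theta)P$ and $T\le\alpha+tP_s+\theta P=P$. So this is a plan, and $K(z,\cdot)$ is $\theta\lambda$ times the law of $f(x)+\xi_s$.

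For every $u$,
\[
\tfrac12d(u,0)^2-s^2\le d(u,\xi_s)^2\le2d(u,0)^2+2s^2.
\]
Take $u=h(x)-f(x)$. The upper estimate, together with $(1-\theta)c_\sigma\ge2t$, gives $\int\ell(h,z)\,\alpha(dz)\ge R_P^*-\theta-2ts^2$. The lower estimate, together with $\theta\lambda\le t$, then gives
\[
V(h,S)\ge R_P^*-2\theta+\frac{\theta\lambda}{2n}\sum_{i=1}^nd(h(x_i),f(x_i))^2.
\]
Now $a/2\le R_S(f)-R_S(h)\le\frac2n\sum_id(h(x_i),f(x_i))$, so the sum in the display is at least $na^2/16$. Therefore $V(h,S)\ge R_P^*+2\theta$. Taking $b=\theta$ and applying Lemma~\ref{l:plan} with $\min\{\zeta,\theta\}/2$ finishes the proof.
\qed

\section{Proofs of Theorems~\protect\ref{t:upper} and~\protect\ref{t:fine}}

We must show that, against the memorizer, no distribution does more damage than the plans above. The bounds charge a price for each input at which the model departs from $f$, and the prices are dual to those plans.

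Let $\cH$ consist of the deterministic predictors $h$ for which $D(h)=\{x:h(x)\ne f(x)\}$ is finite. In regression, require also that $|h-f|=\sigma$ on $D(h)$. Given $S$, let $D_1$ be the set of points of $D(h)$ that are inputs in $S$, and let $D_0=D(h)\setminus D_1$. The {\em conflict set} of $S$ consists of all $(x,y)$ such that $S$ contains $(x,y')$ for some $y'\ne y$.

For a distribution $Q$, write $\lambda_z=nQ\{z\}$, and let $Q^c$ be its non-atomic part. Sums over $z$ range over the atoms of $Q$. We need some estimates of missing mass in the tradition of \citet{G53}; they are proved in Appendix~\ref{a:missing}.

\begin{lemma}
\label{l:missing}
Let $S\sim Q^n$, with $n\ge2$, and let $0<t\le1$. Fix $G\subseteq\cZ$ and numbers $0\le b_z\le\lambda_z$. Each of (i) and (ii) fails with probability at most $1/(nt^2)$, and (iii) fails with probability at most $12/(nt^2)$.
\begin{enumerate}
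\item[(i)] $\frac1n\sum_{z\notin S}b_z\le\frac1n\sum_zb_ze^{-\lambda_z}+t$.
\item[(ii)] If $S$ contains $k$ distinct elements of $G$, then $Q^c(G)+\frac1n\sum_{z\in G}(1-e^{-\lambda_z})\le\frac kn+t$.
\item[(iii)] If some deterministic predictor interpolates $S$, then the conflict set of $S$ has $Q$-probability at most $t$.
\end{enumerate}
\end{lemma}

Define $g(p)=\sup_{\lambda>0}e^{-\lambda}(1-p/\lambda)$ and $g(\infty)=0$. Then $0\le g(p)\le e^{-p}$.

\begin{lemma}
\label{l:price}
In classification, fix $p:\cX\to[1,\infty]$, and let $q(x,y)=g(p(x))\one\{y=f(x)\}$. For every $Q$, with probability at least $1-\delta$ over $S\sim Q^n$, every $h\in\cH$ with $R_S(h)=0$ satisfies
\[
R_Q(h)\le\frac{|D_1|}n+\frac1n\sum_{x\in D_0}p(x)+Sq+\frac{20}{\sqrt{n\delta}}.
\]
\end{lemma}

\begin{proof}
Let $t=4/\sqrt{n\delta}$; we may assume that $t\le1$. Let $G=\{y\ne f(x)\}$. An interpolating $h$ makes three kinds of errors.

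Its errors in $G$ are at examples that are not in $S$. By (i), their probability is at most $Q^c(G)+\frac1n\sum_{z\in G}\lambda_ze^{-\lambda_z}+t$. We have $\lambda e^{-\lambda}\le1-e^{-\lambda}$, and $S$ contains exactly $|D_1|$ distinct elements of $G$. So (ii) bounds this probability by $|D_1|/n+2t$.

Its errors at $(x,f(x))$ with $x\in D_1$ lie in the conflict set, and contribute at most $t$ by (iii).

The remaining errors are at $(x,f(x))$ with $x\in D_0$. Their probability is at most
\[
\frac1n\sum_{x\in D_0}p(x)+\frac1n\sum_{z=(x,f(x))\notin S}(\lambda_z-p(x))_+.
\]
Since $(\lambda-p)_+e^{-\lambda}\le\lambda g(p)$, (i) bounds the second term by $Qq+t$. By Chebyshev's inequality, $Qq\le Sq+t$ except with probability $1/(nt^2)$.

None of the events used depends on $h$, and their failure probabilities sum to at most $16/(nt^2)=\delta$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{t:upper}:}
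(a) Let $p(x)=\lambda^2/(\lambda+1)$ with $\lambda=\lambda(\eta(x))$, and let $p(x)=\infty$ where $\eta(x)=0$. Since $\lambda\ge\lambda_0$, we have $p\ge1$. Define
\[
\eps(h,S)=\frac1n\sum_{x\in D(h)}p(x)+Sq+\frac{20}{\sqrt{n\delta}}
\]
if $R_S(h)=0$, and $\eps(h,S)=\infty$ otherwise. This bound is valid by Lemma~\ref{l:price}. It is $(m,\tau,\tau)$-coarse, with $\psi_1=q$, because a model that interpolates $S$ interpolates every resample of $S$.

The derivative of $u\mapsto e^{-u}(1-p/u)$ has the sign of $p(u+1)-u^2$. So the maximum is at $u=\lambda$, and $g(p)=e^{-\lambda}/(\lambda+1)$. If $\eta>\eta_0$, then $p=1$ and $g(p)=c_0$. If $0<\eta\le\eta_0$, then $(1-\eta)e^{-\lambda}=\eta\lambda$. In both cases,
\[
\eta p+(1-\eta)g(p)=\varphi(\eta).
\]
For $S\sim P^n$ and $h=A_f(S)$, the first two terms of $\eps$ are almost surely the average over $S$ of $p(x)\one\{y\ne f(x)\}+q(x,y)$. This function has mean $\E\varphi(\eta(X))$. Its variance is bounded by an absolute constant, since $\eta\lambda(\eta)^2$ is.

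(b) Let $p=4/e$ and $G=\{|y-f(x)|=\sigma\}$. Define
\[
\eps(h,S)=\frac{p\sigma^2|D(h)|}n+\frac{20}{\sqrt{n\delta}}
\]
if $R_S(h)=0$ and all of $S$ lies in $G$, and $\eps(h,S)=\infty$ otherwise. This is coarse with $\gamma=0$, and $|D(A_f(S))|=n$ almost surely under $P$.

To prove validity, let $S\sim Q^n$ and $t=4/\sqrt{n\delta}\le1$, and suppose that $\eps(h,S)<\infty$. The complement of $G$ has probability at most $t$ by Chebyshev's inequality, and so does the conflict set by (iii). Examples in $S$ have no loss. Every other example lies in $G$ and has an input that is not in $S$. Its loss is at most $\sigma^2$, except for one example at each $x\in D_0$, whose loss is $4\sigma^2$. So
\[
R_Q(h)\le2t+\sigma^2Q^c(G)+\frac{p\sigma^2|D_0|}n+\frac1n\sum_{z\in G,\ z\notin S}b_z,\qquad b_z=\sigma^2\max\{\lambda_z,4\lambda_z-p\}.
\]
Here $b_z\le\lambda_z$, because $\sigma\le1/2$. Also, $b_ze^{-\lambda_z}\le p\sigma^2(1-e^{-\lambda_z})$, because $4\lambda e^{-\lambda}\le p$ and $p\ge1$. Applying (i), and then (ii) with $k=|D_1|$, gives $R_Q(h)\le p\sigma^2(|D_0|+|D_1|)/n+4t$. The events used do not depend on $h$, and fail with total probability at most $15/(nt^2)\le\delta$.
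\qed\medskip

The loss in Theorem~\ref{t:upper}(a) comes from points of $D(h)$ that might be absent from the sample. Sufficiently precise averages reveal whether there are many of these. The next lemma is a version of the reconstruction argument of \citet{DN03}; its proof is in Appendix~\ref{a:reconstruct}.

\begin{lemma}
\label{l:reconstruct}
For every $\beta\in(0,1]$, all large enough $n$, all $m\in[n^2,e^n]$ and every sample $S$, there are $\psi_1,\ldots,\psi_m:\cZ\to[0,1]$ such that every resample $S'$ that omits at least $\beta n$ distinct examples of $S$ has
\[
\max_j|S'\psi_j-S\psi_j|>\frac\beta{20}\sqrt{\frac{\log m}n}.
\]
\end{lemma}

\noindent{\bf Proof of Theorem~\ref{t:fine}:}
Let $p=1+\log(1/\zeta)$, $\beta=\zeta/p$ and $c_1=\beta^2/400$. Define
\[
\eps(h,S)=\frac{|D(h)|+p|D_0|}n+\zeta+\frac{20}{\sqrt{n\delta}}
\]
if $R_S(h)=0$, and $\eps(h,S)=\infty$ otherwise. Since $g(p)\le\zeta$, this is valid by Lemma~\ref{l:price}. A resample that matches the averages of Lemma~\ref{l:reconstruct} to within $\tau$ increases $|D_0|$ by at most $\beta n$, so the bound is $(m,\tau,\zeta)$-coarse. For $S\sim P^n$ and $h=A_f(S)$, the set $D_0$ is empty and $|D(h)|$ is binomial with mean $nR_P^*$.
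\qed\medskip

Lemma~\ref{l:price} also shows why our lower bounds require validity for all models. Under any $Q$, the output of the memorizer has $D_0=\emptyset$. Taking $p=\infty$, we see that $|D(h)|/n+20/\sqrt{n\delta}$, set to $\infty$ unless $R_S(h)=0$, is a distribution-free bound for the output of this one algorithm. It is coarse, and under $P$ it converges to $R_P^*$.

\appendix

\section{Proof of Lemma~\protect\ref{l:two}}
\label{a:two}

Write $T_j$ and $W_j$ for the masses that $T$ and $W$ give to $(x,y_j)$.

Suppose first that $\eta\le1/8$. Put mass $\eta e^{3/2}$ on the site $(x,y_0,y_1,3/2)$. Then $T_1=\eta$, $W_1=0$ and
\[
T_0\le W_0=\tfrac32e^{3/2}\eta\le7\eta\le1-\eta.
\]
So this is a plan, and $\int\lambda e^{-\lambda}d\mu=3\eta/2\ge4\eta/e$.

Now suppose that $1/8<\eta\le1/2$. Let $a=1-2\eta\in[0,3/4)$ and $v=v(a)=e^{-a}+ea$. The function $v$ is increasing, with $v(0)=1$ and $v(3/4)<e$. Put mass $1/2$ on each of the sites
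\[
(x,y_0,y_1,1+a)\qquad\text{and}\qquad(x,y_1,y_0,1-\log v).
\]
Both rates lie in $(0,2]$. We have
\[
T_1=\tfrac12\big(e^{-1-a}+1-v/e\big)=\tfrac12(1-a)=\eta,\qquad T_0=1-T_1=1-\eta,\qquad W_0=\tfrac12(1+a)=1-\eta.
\]
The last condition, $W_1=(1-\log v)/2\le\eta$, is equivalent to $2\sinh a\le ea$. This holds on $[0,1]$ by convexity, since $2\sinh1<e$. So we have a plan, and
\[
\int\lambda e^{-\lambda}\,d\mu=\frac{F(a)}{2e},\qquad\text{where}\quad F(a)=(1+a)e^{-a}+v(1-\log v).
\]
Since $4\eta(1-\eta)=1-a^2$, we need $F(a)\ge2-2a^2$. We have $F(0)=2$, $F'(0)=0$ and
\[
-F''(a)=e^{-a}(1-a+\log v)+(v')^2/v,
\]
so it is enough to bound the right side by $4$. The derivative of $(v')^2/v$ has the sign of
\[
2v''v-(v')^2=e^{-2a}+2e(1+a)e^{-a}-e^2\le1+2e-e^2<0.
\]
Therefore $(v')^2/v\le(e-1)^2<3$. As $v\ge1$, this also gives $v'/v\le2$, so that $\log v\le2a$. Hence $e^{-a}(1-a+\log v)\le e^{-a}(1+a)\le1$, and $-F''\le4$.

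\section{Proof of Lemma~\protect\ref{l:missing}}
\label{a:missing}

(i) We have $\Pr[z\notin S]\le e^{-\lambda_z}$. For distinct atoms, these events are negatively correlated, because $1-u-u'\le(1-u)(1-u')$. So $\sum_{z\notin S}b_z$ has mean at most $\sum_zb_ze^{-\lambda_z}$, and variance at most $\sum_z\lambda_z^2e^{-\lambda_z}\le\sum_z\lambda_z\le n$. Chebyshev's inequality gives the claim.

(ii) Draws from the non-atomic part are almost surely distinct, so $\E k\ge nQ^c(G)+\sum_{z\in G}(1-e^{-\lambda_z})$. Replacing one example changes $k$ by at most one, so its variance is at most $n$ by the Efron--Stein inequality. Again, apply Chebyshev's inequality.

(iii) Split $S$ into two parts, each of size at least $n/3$. The conflict set of $S$ is the union of the conflict sets of the parts. If it has probability more than $t$, then one part has a conflict set of probability more than $t/2$. If $S$ can be interpolated, the other part avoids that set. The parts are independent, so all this happens with probability at most $2e^{-nt/6}\le12/(nt)\le12/(nt^2)$.

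\section{Proof of Lemma~\protect\ref{l:reconstruct}}
\label{a:reconstruct}

Give the distinct examples of $S$ independent random signs $s_z$. Let $\psi(z)=(1+s_z)/2$ on these examples, and $\psi=0$ elsewhere. For a resample $S'$,
\[
S'\psi-S\psi=\frac1{2n}\sum_zs_zk_z,
\]
where the integer $k_z$ is the change in the multiplicity of $z$. If $S'$ omits at least $\beta n$ distinct examples, then at least $\beta n$ of the $k_z$ are nonzero.

Let $r=\lceil\beta\log(m)/10\rceil$, which is at most $\beta n$ for large $n$. Partition the nonzero terms into $r$ groups, each of size at least $\beta n/(2r)$. The sum over a group is symmetric, and its fourth moment is at most three times its squared variance. By the Paley--Zygmund inequality, it is at least $\frac12\sqrt{\beta n/(2r)}$ with probability at least $3/32$. The groups are independent. So, with probability at least $(3/32)^r\ge(3/32)m^{-1/4}$,
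\[
S'\psi-S\psi\ge\frac1{2n}\sqrt{\frac{r\beta n}8}>\frac\beta{20}\sqrt{\frac{\log m}n}.
\]
Take $m$ independent copies of $\psi$. They all fail for a given $S'$ with probability at most $\exp(-3m^{3/4}/32)\le\exp(-3n^{3/2}/32)$. Viewed as multisets, there are at most $\binom{2n-1}n\le4^n$ resamples. For large $n$, a union bound shows that some choice of $\psi_1,\ldots,\psi_m$ succeeds for all of them.

\end{document}
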